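# OPTIMAL COMPLEXITY OF A SHENG-ZOU TYPE METHOD FOR ZERO RESIDUAL LEAST SQUARES PROBLEMS UNDER A ONE-POINT CONE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract** Sheng and Zou solve nonlinear least squares problems by means of an affine model whose correction is orthogonal to the residual. Ogasawara and Yabe (2003) proved local superlinear convergence of such methods for nonzero residuals. Their proof needs a certain rank-one matrix to vanish, and it does not vanish at a regular zero. We propose a unit-step method that accumulates this matrix instead.

Suppose that $\|r(x)-J(x)(x-x_*)\|\le\eta\|r(x)\|$ on $\mathbf R^n$ for a zero $x_*$ and a fixed $\eta<1$, and that the singular values of the Jacobian $J$ lie in $[L/\kappa,L]$, where $\kappa\le\infty$. Given only a bound on the initial distance, the method reaches a small relative accuracy $\varepsilon$ in $O(\min\{n,\kappa^2\}\log(1/\varepsilon))$ evaluations. For $\kappa\ge1200/\eta$, we prove a matching lower bound for all deterministic methods, even those that receive every derivative of $r$.

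Without the cone condition, the gradients tend to zero whenever $J$ is bounded and Lipschitz continuous, and convergence to a regular zero is of order two. A hybrid with the BFGS method retains these guarantees. It also converges q-superlinearly at nonzero residual minimizers with a positive definite, Hölder continuous Hessian.

**Keywords:** Nonlinear programming, nonlinear least squares problems, Sheng-Zou model, zero residual problems, tangential cone condition, evaluation complexity

## 1. Introduction

Let $r:\mathbf R^n\to\mathbf R^m$ be continuously differentiable with Jacobian matrix $J$. We study the problem

$$\text{minimize } f(x)\equiv\tfrac12\|r(x)\|^2,\qquad x\in\mathbf R^n, \tag{1.1}$$

whose gradient is $g=J^\top r$. Sheng and Zou [13] obtained a step at $x_k$ from the linear least squares problem

$$\text{minimize }\|r_k+(J_k+W_k)d\|^2,\qquad\text{where } W_k^\top r_k=0. \tag{1.2}$$

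The orthogonality condition gives the model the correct gradient, and (1.2) can be solved by a QR decomposition. Yabe [17] enlarged their update of $W_k$ to a Broyden family. Ogasawara and Yabe [12] proved that this family converges locally and q-superlinearly when the optimal residual is nonzero, and asked what happens when it is zero.

These updates are built on the projections $Q=rr^\top/\|r\|^2$ and $P=I-Q$. In [12], the matrix $J^\top QJ=gg^\top/\|r\|^2$ is an error term that tends to zero. Near a zero of $r$ at which $J$ has full column rank, however, its norm is bounded away from zero. We show that this matrix can then drive the convergence, globally as well as locally.

Our global setting is the *one-point cone condition*

$$\|r(x)-J(x)(x-x_*)\|\le\eta\|r(x)\|,\qquad 0<\eta<1, \tag{1.3}$$

where $r(x_*)=0$. This is the tangential cone condition of Hanke, Neubauer and Scherzer [7] with one of its two points fixed at the solution. It requires neither convexity of $f$ nor a bound on second derivatives.

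Under the two-point condition with a small constant, inexact Newton methods reduce the residual geometrically, regardless of dimension and conditioning (see Lechleiter and Rieder [10]). Under (1.3), two classical bounds are available, both for methods that use only $f$ and $g$. The Landweber argument of [7] gives $O(\kappa^2\log(1/\varepsilon))$ iterations for accuracy $\varepsilon$, where $\kappa$ measures the conditioning of $J$. Shor's space dilation method [14, Chapter 3], applied to $\|r\|$, has the convergence factor $\eta^{1/n}$ when $\eta$ is known. One would expect a method that uses the whole Jacobian to do much better. Lower bounds for Gauss-Newton methods have been studied by Yudin and Gasnikov [19] for smooth nondegenerate systems, but we know of none under (1.3).

The purpose of this paper is to determine the complexity of (1.1) under (1.3) and to attain it by a method of the form (1.2). For fixed $\eta$, for $\kappa\ge1200/\eta$ and for small $\varepsilon$, the deterministic complexity is

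$$\Theta\big(\min\{n,\kappa^2\}\log(1/\varepsilon)\big).$$

In the worst case, therefore, all derivatives of $r$ together are worth only a constant factor more than $f$ and the vector $J^\top r$ that the Sheng-Zou condition preserves. Our method attains both branches of the bound, as well as Shor's factor, without knowing $\eta$ or $\kappa$. It also converges with order two at regular zeros. When (1.3) fails, it still drives the gradient to zero without a line search, provided that $J$ is bounded and Lipschitz continuous.

Several ingredients come from earlier work. Huschens [9] scaled the correction by the size of the residual, and Yamashita and Fukushima [18] used $\|r\|^2$ as a Levenberg-Marquardt parameter. Davidon [3] and Bertsekas [1] accumulated weighted linearizations. Our determinant argument is related to Shor's and to that of Hazan, Agarwal and Kale [8]. A growing regularization replaces the line search in Wu, Ward and Bottou [16] and in Gratton, Jerad and Toint [5]. The lower bound uses the resisting oracle of Nemirovsky and Yudin [11], with local smoothing as in Guzmán and Nemirovski [6].

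Section 2 lists the assumptions and Section 3 states the methods. Section 4 collects one-step estimates, from which the convergence theorems are derived in Section 5. The lower bound and the main theorem are proved in Section 6.

## 2. Notation and Assumptions

The symbol $\|\cdot\|$ stands for the Euclidean norm or the induced matrix norm, and $\|d\|_A^2=d^\top Ad$. We write $A\preceq B$ when $B-A$ is positive semidefinite. For positive definite $A$ we often use the fact that

$$ww^\top\preceq(w^\top A^{-1}w)A. \tag{2.1}$$

We put $r_k=r(x_k)$, $J_k=J(x_k)$, $g_k=g(x_k)$ and $\varphi_k=\|r_k\|$. Within a single step, the subscript $k$ is omitted and $k+1$ is written as $+$.

Each result names those of the following assumptions that it needs.

**(A1)** On a convex set containing the iterates, $J$ is bounded and is Lipschitz continuous with constant $\gamma$.

**(A2)** There are a zero $x_*$ of $r$ and $\eta\in(0,1)$ such that (1.3) holds for all $x$.

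**(A3)** There are $L>0$ and $\mu\ge0$ such that $\mu\|d\|\le\|J(x)d\|\le L\|d\|$ for all $x$ and $d$. We set $\kappa=L/\mu\in[1,\infty]$.

**(A4)** The point $x_*$ is a *regular zero*: $r(x_*)=0$, $J(x_*)$ has full column rank, and $J$ is Lipschitz continuous near $x_*$.

**(A5)** We have $r(x_*)\ne0$, the Hessian of $f$ exists and is Hölder continuous near $x_*$, and $G_*=\nabla^2f(x_*)$ is positive definite.

The methods stop if $g_k=0$, and we leave this case aside. Under (A2) it occurs only at a zero of $r$, because (1.3) implies

$$g(x)^\top(x-x_*)\ge(1-\eta)\|r(x)\|^2. \tag{2.2}$$

Even a small $\eta$ does not make the Gauss-Newton iteration converge. Identify $\mathbf R^2$ with the complex plane and let $r(x)=(|x|,\ \tfrac{\eta}{2}xe^{2i\log|x|})$. Away from the origin, this map is smooth and satisfies (1.3) with $x_*=0$. Yet the Gauss-Newton step takes $x$ to $2ix$.

## 3. The Accumulating Sheng-Zou Method

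Append $n$ zero components to $r$, and hence $n$ zero rows to $J$. For a positive definite matrix $A_k=U_k^\top U_k$, the correction

$$W_k=\begin{bmatrix}0\\ \varphi_kU_k\end{bmatrix}$$

is orthogonal to the extended residual. Using it in (1.2) leads to the following algorithm.

**Accumulating Sheng-Zou (ASZ) Method.**

*Step 0.* Choose $x_0$ and a symmetric positive definite $A_0\in\mathbf R^{n\times n}$. Set $k:=0$.

*Step 1.* Compute the minimizer $s_k$ of $\|r_k+J_kd\|^2+\varphi_k^2\|d\|_{A_k}^2$, and set $\delta_k:=-g_k^\top s_k/\varphi_k^2$.

*Step 2.* With $Q_k=r_kr_k^\top/\varphi_k^2$ and $P_k=I-Q_k$, set

$$x_{k+1}:=x_k+s_k,\qquad A_{k+1}:=A_k+\frac{J_k^\top Q_kJ_k+\delta_kJ_k^\top P_kJ_k}{\varphi_k^2}. \tag{3.1}$$

*Step 3.* Increase $k$ by one and go to Step 1.

The number $\delta_k$ is the relative reduction predicted by the model. The factor $U_{k+1}$ is obtained from a QR decomposition of $U_k$ stacked on $(Q_k+\sqrt{\delta_k}P_k)J_k/\varphi_k$, so no normal equation needs to be formed.

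The update (3.1) is not a secant update. To obtain superlinear convergence for nonzero residuals, we switch to BFGS steps when $\delta_k$ is very small. Such switching goes back to hybrid methods like that of Fletcher and Xu [4], and summable safeguards are used by Themelis and Patrinos [15]. Put

$$M_k=A_k+J_k^\top J_k/\varphi_k^2 .$$

**Hybrid ASZ Method.** In Step 0, also choose a symmetric positive definite $B$ and set $j:=1$. Whenever $\delta_k\le16^{-j}$, replace Step 2 by the following *secant step*.

*Step 2′.* Let $p=-\alpha B^{-1}g_k$, where $\alpha$ is the largest number in $(0,1]$ with $\|p\|_{M_k}\le2^{-j}$. Let $y=g(x_k+p)-g_k$. If $y^\top p>0$, replace $B$ by

$$B-\frac{Bpp^\top B}{p^\top Bp}+\frac{yy^\top}{y^\top p}.$$

Set $x_{k+1}:=x_k+p$ if $f(x_k+p)\le f(x_k)$, and $x_{k+1}:=x_k$ otherwise. Set $A_{k+1}:=A_k$ and increase $j$ by one.

Both methods evaluate $r$ and $J$ at one new point per iteration.

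## 4. Preliminaries

In this section we examine one step of the ASZ method. Let

$$\hat r=r/\varphi,\qquad \hat J=J/\varphi,\qquad a=\hat J^\top\hat r=g/\varphi^2 .$$

Then $s=-M^{-1}a$ and $\delta=a^\top M^{-1}a=\|s\|_M^2$. Completing the square gives

$$\|\hat r+\hat Jd\|^2+\|d\|_A^2=1-\delta+\|d-s\|_M^2\qquad\text{for all } d. \tag{4.1}$$

The left-hand side is always positive and $a\neq0$, so $0<\delta<1$.

**Lemma 1** *The following inequalities hold:*

$$A+aa^\top\preceq A_+,\qquad A+\delta\hat J^\top\hat J\preceq A_+\preceq M, \tag{4.2}$$

$$a^\top A^{-1}a\ge\frac{\delta}{1-\delta}, \tag{4.3}$$

$$ss^\top\preceq2(A^{-1}-A_+^{-1}). \tag{4.4}$$

*Proof.* We have $A_+=A+\hat J^\top(Q+\delta P)\hat J$ and $\hat J^\top Q\hat J=aa^\top$. Thus (4.2) follows from $Q\preceq Q+\delta P$ and $\delta I\preceq Q+\delta P\preceq I$.

The left-hand side of (4.1) is at least $(1+a^\top d)^2+\|d\|_A^2$, whose minimum is $1/(1+a^\top A^{-1}a)$. Taking $d=s$ gives (4.3).

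Let $w=\hat r+\hat Js$ and $\sigma=\|s\|_A^2\le\delta$. Then $\hat J^\top w=-As$ and $\hat r^\top w=1-\delta$, and (4.1) gives $\|w\|^2=1-\delta-\sigma$. Hence $\|Pw\|^2=\delta(1-\delta)-\sigma$, and

$$w^\top(Q+\delta P)^{-1}w=(1-\delta)^2+(1-\delta)-\sigma/\delta\le2-\sigma .$$

By (2.1), $A_+\succeq A+Ass^\top A/(2-\sigma)$. By the Sherman-Morrison formula, the inverse of the right-hand side is $A^{-1}-ss^\top/2$. This proves (4.4). □

**Lemma 2** *For every $z\in\mathbf R^n$,*

$$\|x_+-z\|_{A_+}^2+(1-\delta)\le\|x-z\|_A^2+\frac{\|r-J(x-z)\|^2}{\varphi^2}.$$

*Proof.* Put $d=z-x$ in (4.1) and use $A_+\preceq M$. □

## 5. Global and Local Convergence of the ASZ Method

The first theorem uses no cone condition and allows any residual.

**Theorem 1** *Suppose that* (A1) *holds for the ASZ method. Then $\sum_k\|x_{k+1}-x_k\|^2<\infty$, the sequence $\{\varphi_k\}$ converges, and $g_k\to0$. If $\lim\varphi_k>0$, then $\{A_k\}$ is bounded and $\sum_k\|g_k\|^2<\infty$.*

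*Proof.* Taking traces in (4.4) and summing, we get $\sum_k\|s_k\|^2\le2\,\mathrm{tr}A_0^{-1}$. By (4.1), $\|r+Js\|\le\varphi\sqrt{1-\delta}$, so

$$\varphi_{k+1}\le\varphi_k-\tfrac12\varphi_k\delta_k+\tfrac\gamma2\|s_k\|^2. \tag{5.1}$$

Hence $\varphi_k+\frac\gamma2\sum_{i\ge k}\|s_i\|^2$ is nonincreasing, $\{\varphi_k\}$ converges, and $\sum_k\varphi_k\delta_k<\infty$. If the limit is zero, then $g_k\to0$ because $\{J_k\}$ is bounded.

Suppose that the limit is positive. Then $\sum_k\delta_k<\infty$, and there is a constant $c$ with $\hat J_k^\top\hat J_k\preceq cA_0\preceq cA_k$ for all $k$. By (2.1), $a_ka_k^\top\preceq\delta_kM_k$. Therefore

$$A_{k+1}\preceq A_k+a_ka_k^\top+\delta_k\hat J_k^\top\hat J_k\preceq\big(1+(1+2c)\delta_k\big)A_k .$$

It follows that $\{A_k\}$ and $\{M_k\}$ are bounded. Finally, $\|g_k\|^2\le\varphi_k^4\|M_k\|\delta_k$ is summable. □

**Remark 1** If $J$ is Lipschitz continuous on $\mathbf R^n$, then (5.1) gives $\varphi_k\le\varphi_0+\gamma\,\mathrm{tr}A_0^{-1}$ without any bound on $J$. If, in addition, $f$ has bounded level sets, then (A1) holds for every $x_0$ and $A_0$.

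We turn to the rate under the cone condition.

**Theorem 2** *Suppose that* (A2) *and* (A3) *hold, and apply the ASZ method with $A_0=\lambda I$ and $\|x_0-x_*\|\le R$. Let $K$ be so large that $\theta\equiv\eta^2+\lambda R^2/K<1$. Then*

$$\min_{k<K}\varphi_k^2\le\frac{KL^2}{\lambda\,(\theta^{-K/n}-1)}. \tag{5.2}$$

*If $\mu>0$, then also*

$$\min_{k<K}\varphi_k^2\le\frac{K\mu^2}{\lambda}\left[\Big(1+\frac{(1-\theta)^2}{\theta\kappa^2}\Big)^{K}-1\right]^{-1}. \tag{5.3}$$

*In particular, $\limsup_{K\to\infty}(\min_{k<K}\varphi_k)^{1/K}\le\eta^{1/n}$ for every $x_0$ and every $\lambda>0$.*

*Proof.* Let $t_k=1-\delta_k$ and $\bar\varphi=\min_{k<K}\varphi_k$. Summing Lemma 2 with $z=x_*$ gives

$$\frac1K\sum_{k<K}t_k\le\theta. \tag{5.4}$$

By (4.2) and (4.3),

$$\det A_{k+1}\ge(1+a_k^\top A_k^{-1}a_k)\det A_k\ge t_k^{-1}\det A_k .$$

The arithmetic-geometric mean inequality now yields $\det A_K\ge\lambda^n\theta^{-K}$. On the other hand, (4.2) gives $\|A_K\|\le\lambda+KL^2/\bar\varphi^2$. Since $\det A_K\le\|A_K\|^n$, we obtain (5.2).

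For (5.3), define $\lambda_0=\lambda$ and $\lambda_{k+1}=\lambda_k+\delta_k\mu^2/\varphi_k^2$. By (4.2), $A_k\succeq\lambda_kI$. Hence (4.3) gives $\delta_k/t_k\le L^2/(\varphi_k^2\lambda_k)$, and

$$\log\frac{\lambda_{k+1}}{\lambda_k}\ge F(t_k),\qquad F(t)\equiv\log\Big(1+\frac{(1-t)^2}{t\kappa^2}\Big).$$

The function $F$ is decreasing on $(0,1]$. It is also convex there. Indeed, with $c=\kappa^2-2\ge-1$ we have $F(t)=\log(c+t+t^{-1})-\log\kappa^2$, and

$$(c+t+t^{-1})^2F''(t)=t^{-4}+2ct^{-3}+4t^{-2}-1\ge t^{-2}\big[(t^{-1}-1)^2+3\big]-1>0 .$$

Jensen's inequality and (5.4) give $\lambda_K\ge\lambda e^{KF(\theta)}$. Since $\lambda_K\le\lambda+K\mu^2/\bar\varphi^2$, we obtain (5.3). The last assertion follows from (5.2), because $\theta\to\eta^2$. □

**Remark 2** The proof uses the inequalities of (A2) and (A3) only at the iterates. It uses neither $r(x_*)=0$ nor the fact that $J_k$ is a derivative. This has two consequences.

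(a) Suppose that (1.3) holds in an arbitrary norm $\|\cdot\|_\circ$ on $\mathbf R^m$, and let $w_k$ be a subgradient of this norm at $r_k$. The scalar residual $\|r_k\|_\circ$ and the row $w_k^\top J_k$ again satisfy (1.3). Applied to them, the method performs a rank-one update and needs one transposed Jacobian-vector product and $O(n^2)$ further operations per step. It satisfies (5.2) with any $L\ge\sup_k\|J_k^\top w_k\|$.

(b) Suppose that $\|r(x)-r(z)-J(x)(x-z)\|\le\eta\|r(x)-r(z)\|$ for all $x$, where $r(z)$ need not vanish. Then $\|r_k-J_k(x_k-z)\|\le\eta\varphi_k+(1+\eta)\|r(z)\|$. For any $\eta'\in(\eta,1)$, the bounds (5.2) and (5.3) therefore hold with $\eta'$ and $z$, unless $\varphi_k<(1+\eta)\|r(z)\|/(\eta'-\eta)$ for some $k<K$.

In the next theorem, the neighborhood does not depend on the matrix $A_k$.

**Theorem 3** *Suppose that* (A4) *holds. Then $x_*$ has a neighborhood $\mathcal N$ with the following property. If an iterate of the ASZ method lies in $\mathcal N$, then $x_k\to x_*$, and for some constant $C$,*

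$$\|x_{k+1}-x_*\|\le Ck\|x_k-x_*\|^2\qquad\text{for all large } k .$$

*Moreover, $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|^{\varsigma})$ for every $\varsigma<2$.*

*Proof.* The method is invariant under linear changes of variables, so we may assume $J(x_*)^\top J(x_*)=I$. Write $e=x-x_*$. Choose a ball $\mathcal B$ about $x_*$ on which $J$ has a Lipschitz constant $\gamma$ and $\|e\|/2\le\varphi\le2\|e\|$. There is a constant $c\ge3\gamma$ such that, with $\epsilon=c\varphi$,

$$(1-\epsilon)I\preceq J^\top J\preceq(1+\epsilon)I,\qquad\|r-Je\|\le\epsilon\varphi\qquad\text{on }\mathcal B .$$

Let $\mathcal N=\{x\in\mathcal B:\|r(x)\|\le\varphi_{\max}\}$, where $c\varphi_{\max}\le1/56$ and $4\varphi_{\max}$ is less than the radius of $\mathcal B$.

Consider a step from $x\in\mathcal N$, and put

$$\beta=\varphi^2\|A\|,\qquad\varrho=\varphi_+/\varphi,\qquad D=\varphi^2-\|r+Js\|^2 .$$

We have $\varphi^2\ge D\ge\delta\varphi^2\ge\|Js\|^2\ge\|s\|^2/2$. Thus $x_+\in\mathcal B$, and

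$$\varphi_+^2\le(\|r+Js\|+\gamma D)^2\le\varphi^2-(1-\epsilon)D. \tag{5.5}$$

Next, $r+Js=(I+\hat JA^{-1}\hat J^\top)^{-1}r$. The matrix $\hat JA^{-1}\hat J^\top$ has the same range as $J$, and its nonzero eigenvalues are at least $(1-\epsilon)/\beta$. The component $r_\perp$ of $r$ orthogonal to this range satisfies $\|r_\perp\|\le\epsilon\varphi$. Hence

$$\|r+Js\|^2\le\|r_\perp\|^2+\pi^2(\varphi^2-\|r_\perp\|^2),\qquad\pi\equiv\frac{\beta}{\beta+1-\epsilon}. \tag{5.6}$$

Let $\pi_0=\beta/(1+\beta)$. Since $1-\pi\ge(1-\epsilon)(1-\pi_0)$ and $\pi\ge\pi_0$, it follows that

$$D\ge(1-\epsilon)^2(1-\pi_0^2)\varphi^2. \tag{5.7}$$

By (5.5) and (5.7), $1-\varrho^2\ge(1-3\epsilon)(1-\pi_0^2)$. Thus $\varrho<1$, so that $x_+\in\mathcal N$, and $\varrho^2\le\pi_0^2+6\epsilon/(1+\beta)$. Using $A_+\preceq M$, we get

$$\beta_+\le\varrho^2(1+\beta+\epsilon)\le\frac{\beta^2}{1+\beta}+7\epsilon. \tag{5.8}$$

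Recall that $7\epsilon\le1/8$. If $\beta\ge1/3$, then $\beta_+\le\beta-1/8$. If $\beta\le1/3$, then $\beta_+\le\beta/4+7\epsilon\le1/3$ and $\varrho\le1/2$. The second case therefore holds from some iteration on. Consequently $\varphi_k\to0$ geometrically, and $\sum_k(\beta_k+\epsilon_k)<\infty$.

In the second case, $\pi\le\beta+\epsilon$. The first inequality of (5.5), together with (5.6), then gives $\varrho\le\beta+3\epsilon$. In terms of $\zeta_k=\beta_k/\varphi_k$, this bound and (5.8) read

$$\varphi_{k+1}\le(\zeta_k+3c)\varphi_k^2,\qquad\zeta_{k+1}\le(\zeta_k+3c)(1+\beta_k+\epsilon_k).$$

Hence $\zeta_k=O(k)$, which proves the first estimate. The second follows because $\varphi_k$ decays geometrically. □

For the hybrid method we use a result of Byrd and Nocedal [2, Theorem 3.2]. Let $B_j$ be generated by BFGS updates from a positive definite matrix, with pairs $(p_j,y_j)$ such that $y_j^\top p_j>0$. Suppose that $\sum_j\|y_j-G_*p_j\|/\|p_j\|<\infty$ for a symmetric positive definite $G_*$. Then $\{B_j\}$ and $\{B_j^{-1}\}$ are bounded, and $\|(B_j-G_*)p_j\|=o(\|p_j\|)$.

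**Theorem 4** *The hybrid ASZ method has the following properties.*

(i) *Theorems 1 and 3 remain valid.*

(ii) *Under the assumptions of Theorem 2, only $O(\log K)$ of the first $K$ steps are secant steps. For large $K$, the bounds* (5.2) *and* (5.3) *hold with $K$ replaced on the right by the number of the other steps, and with $\theta=\eta^2+O(K^{-1/2})$. The constants depend only on $\eta$ and $\lambda R^2$.*

(iii) *If* (A1) *holds and an accumulation point $x_*$ satisfies* (A5), *then $x_k\to x_*$ q-superlinearly.*

*Proof.* (i) A secant step leaves $A_k$ unchanged and does not increase $\varphi_k$. The $j$th such step has length $O(2^{-j})$ and $\delta_k\le16^{-j}$. Thus all the sums in the proof of Theorem 1 remain finite.

In the setting of Theorem 3, a secant step has $\|Jp\|\le\varphi$. It therefore keeps the iterate in $\mathcal N$ and does not increase $\beta$, so $\{\beta_k\}$ is bounded. By (4.1), $D=(\delta+\|s\|_A^2)\varphi^2\le2\delta\varphi^2$. Then (5.7) gives $\delta_k\ge1/(4+4\beta_k)$. Hence there are only finitely many secant steps, and Theorem 3 applies after the last one.

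(ii) Let $V_k=\|x_k-x_*\|_{A_k}^2$ and $V=\max_{k\le K}V_k$. An ordinary step increases $V_k$ by at most $\eta^2-(1-\delta_k)$, and the $j$th secant step increases it by at most $2^{1-j}\sqrt V$. Thus $V\le\lambda R^2+K+2\sqrt V$, so $V=O(K)$.

By (2.2), the Cauchy-Schwarz inequality and (1.3),

$$(1-\eta)^2\le\big(a_k^\top(x_k-x_*)\big)^2\le\delta_k\|x_k-x_*\|_{M_k}^2\le\delta_k(V+4).$$

The test $\delta_k\le16^{-j}$ can therefore succeed only for $j=O(\log K)$. Over the remaining $K'$ steps, $\sum(1-\delta_k)\le K'\eta^2+\lambda R^2+2\sqrt V$. This replaces (5.4), and the rest of the proof of Theorem 2 is unchanged.

(iii) By (i), $g_k\to0$ and $x_{k+1}-x_k\to0$. Thus $x_*$ is an isolated stationary point, hence an isolated accumulation point, and so $x_k\to x_*$. The matrices $M_k$ are bounded and satisfy $M_k\succeq A_0$. Hence $\delta_k$ lies between two positive multiples of $\|x_k-x_*\|^2$. In particular, there are infinitely many secant steps.

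At the $j$th of them, $\|x_k-x_*\|=O(4^{-j})$ and $\|p\|=O(2^{-j})$. By (A5), $\|y-G_*p\|/\|p\|$ decays geometrically in $j$, and $y^\top p>0$ for large $j$. The result quoted above applies. It shows that $\|B^{-1}g_k\|=O(4^{-j})$, so $\alpha=1$ for large $j$. It then gives

$$G_*(x_k+p-x_*)=(G_*-B)p+o(\|x_k-x_*\|)=o(\|x_k-x_*\|).$$

For large $j$, the trial point is therefore accepted and $\delta_{k+1}\le\delta_k/16$. The next step is again a secant step, and the assertion follows by induction. □

## 6. Optimality of the ASZ Method

Let $\mathcal R$ be the class of residual functions on $\mathbf R^n$, with any number of components, that satisfy (A2) and (A3) with given $\eta,\mu,L$ and with $\|x_*\|\le R$. By a *deterministic method* we mean a rule that chooses each $x_k$ from the values of $r$ and of all its existing derivatives at $x_0,\dots,x_{k-1}$. The rule may know the parameters of the class.

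We hide the solution at the end of a chain of centers whose distances decrease geometrically. One large component of the residual discloses each center one coordinate at a time. The other components keep the Jacobian of full rank, and at the points evaluated they involve only centers that are already known.

Fix integers $\nu,T\ge1$. We work in $\mathbf R^\nu$, with the maximum norm denoted by $|\cdot|_\infty$. Put

$$q=\frac{\eta}{768},\qquad\rho_t=q^t,\qquad\ell_t=\frac{24}{\eta}\rho_t,\qquad\mu_0=\frac{\eta}{600\sqrt\nu},$$

so that $\ell_{t+1}=\rho_t/32$. Given vectors $b_0,\dots,b_{T-1}$ with $|b_t|_\infty\le1$, define

$$z_0=0,\qquad z_{t+1}=z_t+\rho_tb_t,\qquad x_*=z_T,\qquad u_t(x)=|x-z_t|_\infty,\qquad v=u_T .$$

Then $|u_{t+1}-u_t|\le\rho_t$ and $|z_t-x_*|_\infty\le2\rho_t$.

Let $E_0=\mathbf R^\nu$, let $E_t=\{u_t<8\ell_t\}$ for $1\le t\le T$, and let $E_{T+1}=\emptyset$. On the closure of $E_{t+1}$ we have $u_t\le5\rho_t/4<\ell_t$. Thus these sets are nested, and the zones $Z_t=E_t\setminus E_{t+1}$ partition $\mathbf R^\nu$.

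With $\chi(u)=\min\{1,\max\{0,2-u\}\}$, set $\chi_t=\chi(u_t/\ell_t)$ and $\bar\chi_t=\chi(u_t/(4\ell_t))$. On $Z_t$ define

$$\psi_0=u_t+\chi_t\,(u_{t+1}-u_t),\qquad\psi_1=\bar\chi_t\,(x-z_t),\qquad\psi_2=(1-\chi_t)(x-z_{t-1}),$$

with two exceptions. On $Z_0$, take $\psi_1=x$ and $\psi_2=0$. On $Z_T$, take $\psi_0=\omega(v)$, where

$$\omega(v)=v\quad(v\ge\ell_T),\qquad\omega(v)=v\max\{0,\ (1+\mu_0)(v/\ell_T)^{\eta/4}-\mu_0\}\quad(v<\ell_T).$$

Finally, let $\tilde r=(\psi_0,\mu_0\psi_1,\mu_0\psi_2)$ on $Z_t$ for even $t$, and $\tilde r=(\psi_0,\mu_0\psi_2,\mu_0\psi_1)$ for odd $t$.

On the boundary of $E_{t+1}$, the formulas for $Z_t$ and $Z_{t+1}$ agree. Both give $u_{t+1}$ as the first component, $\mu_0(x-z_t)$ in the same block, and zero in the other block. Thus $\tilde r$ is locally Lipschitz continuous. We denote its Jacobian, which exists almost everywhere, by $\tilde J$.

**Lemma 3** *We have $\|\tilde r\|\ge\mu_0v$ everywhere, and $\psi_0\ge v/2$ wherever $v\ge\ell_T$. Almost everywhere,*

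$$\|\tilde r-\tilde J(x-x_*)\|\le\frac\eta2\|\tilde r\|,\qquad\|\tilde J\|\le2 .$$

*Proof.* For a function $h$, write $\mathcal Dh=h-h'(x)(x-x_*)$. Almost everywhere, $\nabla u_t$ is a signed coordinate vector and $\nabla u_t^\top(x-z_t)=u_t$. Hence $|\mathcal Du_t|\le2\rho_t$.

We first show that

$$v\le2\psi_0\quad\text{and}\quad|\mathcal D\psi_0|\le\frac\eta4\psi_0\qquad\text{where } v\ge\ell_T. \tag{6.1}$$

On $Z_T$ this is clear. Let $x\in Z_t$ with $t<T$. If $u_t<\ell_t$, then $\psi_0=u_{t+1}\ge8\ell_{t+1}$, while $|\mathcal D\psi_0|\le2\rho_{t+1}$ and $v\le\psi_0+2\rho_{t+1}$. This gives (6.1). If $u_t\ge\ell_t$, then $\psi_0\ge(24/\eta-1)\rho_t$ and $v\le\psi_0+3\rho_t$. Moreover,

$$\mathcal D\psi_0=(1-\chi_t)\mathcal Du_t+\chi_t\mathcal Du_{t+1}-(u_{t+1}-u_t)\nabla\chi_t^\top(x-x_*).$$

Where $\nabla\chi_t\ne0$, we have $|\nabla\chi_t^\top(x-x_*)|\le v/\ell_t\le3$. Thus $|\mathcal D\psi_0|\le5\rho_t$, and (6.1) follows again.

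For the two blocks we use the identity

$$\mathcal D[h\,(x-z)]=h\,(x_*-z)-(x-z)\nabla h^\top(x-x_*).$$

On $Z_t$ with $t<T$, we have $v\ge\rho_t/4-2\rho_{t+1}\ge\rho_t/5$. So $|x_*-z_t|_\infty\le10v$ on $Z_t$, and this is trivial for $t=T$. Since $u_t\le8\ell_t$ where $\nabla\bar\chi_t\ne0$, we obtain $|\mathcal D\psi_1|_\infty\le12v$.

The block $\psi_2$ vanishes unless $t\ge1$ and $u_t\ge\ell_t$. In that case $v\ge11\ell_t/12$ and $|x_*-z_{t-1}|_\infty\le33\ell_t\le36v$. Where $\nabla\chi_t\ne0$, we also have $|x-z_{t-1}|_\infty\le34\ell_t$. Hence $|\mathcal D\psi_2|_\infty\le70v$.

Where $v\ge\ell_T$, these estimates and (6.1) give

$$\|\mathcal D\tilde r\|\le\frac\eta4\psi_0+72\mu_0\sqrt\nu\,v\le\frac\eta2\psi_0 .$$

Where $v<\ell_T$, we have $\psi_1=x-x_*$ and $\psi_2=0$. Thus $\|\tilde r\|\ge\max\{\omega,\mu_0v\}$, and

$$\|\mathcal D\tilde r\|=|\omega-v\omega'|\le\frac\eta4(\omega+\mu_0v)\le\frac\eta2\|\tilde r\|.$$

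It remains to bound $\tilde J$. The same formulas show that $\|\nabla\psi_0\|\le3/2$, $\|\psi_1'\|\le1+2\sqrt\nu$ and $\|\psi_2'\|\le1+34\sqrt\nu$. Hence $\|\tilde J\|\le3/2+38\mu_0\sqrt\nu\le2$. □

We now smooth $\tilde r$. It is affine on $\{v\le v_0\}$, where $v_0=\ell_T(\mu_0/(1+\mu_0))^{4/\eta}$. Put

$$\tau=\min\Big\{\frac{\eta\mu_0v_0}{20},\ \frac{\rho_T}{8\nu}\Big\},\qquad r(x)=\mathbf E\,\tilde r(x+w),$$

where $w$ has a fixed even $C^\infty$ density supported in $\{\|w\|\le\tau\}$. Note that $\tau$ does not depend on the vectors $b_t$.

**Lemma 4** *The function $r$ is of class $C^\infty$. It satisfies* (A2) *with the constant $\eta$, and* (A3) *with the constants $\mu_0$ and $2$.*

*Proof.* Smoothness is clear, and Lemma 3 gives $\|J\|\le2$ and $\|r-\tilde r\|\le2\tau$. Near a point with $v\le v_0/2$, the function $r$ coincides with the affine piece of $\tilde r$. Hence $r(x_*)=0$, and $\mathcal Dr=0$ at such points. If $v>v_0/2$, then $\|r(x)\|\ge\mu_0v_0/2-2\tau\ge8\tau/\eta$, and

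$$\|\mathcal Dr(x)\|=\big\|\mathbf E[\mathcal D\tilde r(x+w)+\tilde J(x+w)w]\big\|\le\frac\eta2(\|r(x)\|+4\tau)+2\tau\le\eta\|r(x)\| .$$

For the smallest singular value, let $F_t=\{u_t\le4\ell_t,\ u_{t+1}\ge2\ell_{t+1}\}$, where the first condition is dropped for $t=0$ and the second for $t=T$. The set $F_t$ lies in $Z_t\cup Z_{t+1}$, and one fixed block of $\tilde r$ equals $\mu_0(x-z_t)$ throughout it. Given $x$, let $t$ be the largest index with $u_t(x)\le3\ell_t$, or $t=0$ if there is none. The ball of radius $\ell_T>\tau$ about $x$ lies in $F_t$. Therefore $J(x)$ contains the block $\mu_0I$. □

**Theorem 5** *Let $\nu$ be an integer with $1\le\nu\le\min\{n,(\eta\kappa/1200)^2\}$. For every deterministic method and every $K$, there is a $C^\infty$ function $r\in\mathcal R$ with $n+\nu+1$ components such that*

$$\|r(x_k)\|\ge\frac{LR}{20\sqrt\nu}\Big(\frac{\eta}{768}\Big)^{k/\nu}\qquad\text{for all } k<K .$$

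*Proof.* Consider first the functions of Lemma 4 on $\mathbf R^\nu$, with $T=\lceil K/\nu\rceil$. We choose the vectors $b_t$ while the method runs, fixing one coordinate per evaluation.

Let $k=t\nu+i$ with $0\le i<\nu$. At this moment $z_0,\dots,z_t$ and $i$ coordinates of $b_t$ are fixed. Among the free coordinates, take one in which $x_k-z_t$ has the largest absolute value, say $h$. Give this coordinate of $b_t$ the absolute value $1-i/(2\nu)$ and the sign opposite to that of the coordinate of $x_k-z_t$. If $h=0$, either sign may be used.

The chosen coordinate of $x_k-z_{t+1}$ then has absolute value

$$h+\rho_t\Big(1-\frac{i}{2\nu}\Big)>\frac{\rho_t}{2}.$$

However the construction continues, each coordinate that is still free will have an absolute value smaller by at least $\rho_t/(2\nu)$. Hence, on the ball of radius $\rho_t/(4\nu)\ge2\tau$ about $x_k$, the function $u_{t+1}$ is determined by the coordinates already fixed. On this ball we also have $u_{t+1}>\rho_t/4=8\ell_{t+1}$.

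The ball therefore lies in $Z_0\cup\dots\cup Z_t$, where $\tilde r$ depends only on $z_0,\dots,z_t$ and $u_{t+1}$. Thus $r$ is already determined near $x_k$, and we can return all its derivatives there consistently with every later choice. After $K$ evaluations, we give any free coordinates the remaining absolute values, with arbitrary signs.

For the resulting function, $v(x_k)\ge\rho_t/2-2\rho_{t+1}\ge\ell_T$. By Lemma 3,

$$\|r(x_k)\|\ge\tfrac12v(x_k)-2\tau\ge\rho_t/5\ge q^{k/\nu}/5 .$$

If $n>\nu$, apply this construction to the first $\nu$ variables, and append each remaining variable, multiplied by $\mu_0$, as a further component. This preserves Lemma 4 and the bound above, and the zero has norm at most $2\sqrt\nu$.

Finally, present the method with $\frac{LR}{4\sqrt\nu}\,r(2\sqrt\nu\,x/R)$. The zero of this function has norm at most $R$. The singular values of its Jacobian lie between $L\eta/(1200\sqrt\nu)\ge\mu$ and $L$. It therefore belongs to $\mathcal R$ and satisfies the stated bound. □

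Combining the two bounds gives our main theorem.

**Theorem 6** *Fix $\eta\in(0,1)$. Let $1200/\eta\le\kappa\le\infty$, let $N=\min\{n,\kappa^2\}$, and let $0<\varepsilon\le1/(400N)$. Among deterministic methods, the least worst-case number of evaluations needed on $\mathcal R$ to find a point with $\|r(x)\|\le\varepsilon LR$ is*

$$\Theta\big(N\log(1/\varepsilon)\big),$$

*with constants depending only on $\eta$. This order is attained by the ASZ method and by the hybrid ASZ method with $x_0=0$ and $A_0=R^{-2}I$.*

*Proof.* For $K\ge2/(1-\eta^2)$, Theorem 2 applies with $\theta\le(1+\eta^2)/2$. Since $\log(1+b/\kappa^2)\ge\kappa^{-2}\log(1+b)$ for $b\ge0$, the bounds (5.2) and (5.3) give

$$\min_{k<K}\varphi_k^2\le\frac{KL^2R^2}{e^{cK/N}-1}$$

for some $c=c(\eta)>0$. Because $N\le1/(400\varepsilon)$, the right-hand side is at most $(\varepsilon LR)^2$ for some $K=O(N\log(1/\varepsilon))$. Theorem 4 (ii) gives the same conclusion for the hybrid method.

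For the lower bound, take $\nu=\min\{n,\lfloor(\eta\kappa/1200)^2\rfloor\}$ in Theorem 5. Then $\frac12(\eta/1200)^2N\le\nu\le N$ and $20\sqrt\nu\le\varepsilon^{-1/2}$. For the function obtained there with $K$ sufficiently large, $\|r(x_k)\|\le\varepsilon LR$ forces

$$k\ge\frac{\nu\log(1/\varepsilon)}{2\log(768/\eta)} .\qquad\square$$

**Remark 3** Let $\kappa=\infty$, fix $n$ and $\eta$, and let $\varepsilon\to0$. By (5.2), the ASZ method needs at most $(1+o(1))\,n\log(1/\varepsilon)/\log(1/\eta)$ evaluations. By Theorem 5, every deterministic method needs at least $(1-o(1))\,n\log(1/\varepsilon)/\log(768/\eta)$ in the worst case. The ratio of the two leading constants tends to one as $\eta\to0$.

## 7. Concluding Remarks

Under the one-point cone condition, and in the range of Theorem 6, the deterministic complexity of zero residual least squares is $\min\{n,\kappa^2\}\log(1/\varepsilon)$ up to factors depending on $\eta$. It is attained with unit steps by a Sheng-Zou model that accumulates $J^\top QJ$, the matrix that confines the analysis of [12] to nonzero residuals. The part $J^\top PJ$ supplies the bound in terms of $\kappa$, and its weight $\delta_k$ keeps $A_k$ bounded when the residual does not vanish. The lower bound is compatible with the second-order rate of Theorem 3, because the neighborhood $\mathcal N$ of the hard function shrinks as $K$ grows.

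Our update differs from the Sheng-Zou-Broyden update, and we do not decide the question of [12] for that unmodified iteration. Theorem 1 gives no explicit complexity bound, and Theorem 5 does not cover randomized methods. The sharp dependence on $\eta$ as $\eta\to1$ is not determined here, and the practical efficiency of the methods remains to be tested.
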